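# Approximating an Aggregator's Maximum Revenue in Radial Electricity Markets with Exact Feasibility in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator of distributed generation can raise the prices it receives by curtailing output. For an $n$-bus radial network, Azizan Ruhi, Dvijotham, Chen and Wierman approximate the best curtailment in time $cn\epsilon^{-9}$, where $c$ depends on the data, but their solution may violate the market-clearing conditions by $\epsilon$. We show that no violation is needed. We use their linear market model, with a price cap, nonnegative offers and price ties resolved in the aggregator's favor. For integer data we compute an exactly feasible curtailment earning a $1-\epsilon$ fraction of the maximum revenue in time $\tilde O(n\epsilon^{-4})$, with only polylogarithmic dependence on the magnitudes of the data. On a feeder line we find the exact optimum in polynomial time. For the original notion of accuracy we reduce the running time to $cn\epsilon^{-3}$. Unless P = NP, revenue cannot be replaced by curtailment profit in the relative guarantee, and no fully polynomial scheme with exact feasibility exists once the network has one cycle.

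**Index Terms:** Aggregators, strategic curtailment, locational marginal price (LMP), bilevel optimization, approximation schemes.

## I. Introduction

Aggregators control generation at many points of a distribution network, and a system operator can rarely tell whether missing output was unavailable or withheld. Under locational marginal pricing, a small amount of withholding can exhaust a cheap unit or congest a line, and thereby raise the price paid for everything else the aggregator sells. A market monitor therefore needs to know how much such behavior can earn.

Azizan Ruhi, Dvijotham, Chen and Wierman [1] cast this question as a bilevel program. Their main theorem finds an *$\epsilon$-accurate* solution, which is within $\epsilon$ of optimal and violates each constraint by at most $\epsilon$. The running time is $cn\epsilon^{-9}$ on a radial network and $cn\epsilon^{-6}$ on a feeder line.

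Two difficulties remain. One is the size of the exponents. The other is that prices are discontinuous in the curtailment, so a nearly feasible solution may rely on prices that the market would never announce. Section V gives an $\epsilon$-accurate solution that reports a profit of $98$ in a market where no curtailment is profitable.

### A. Summary of Contributions

This paper addresses both difficulties. Our algorithms apply to the linear model of Section II, in which prices are capped, offers are nonnegative, the market clears without curtailment, and price ties favor the aggregator. Let $K\le n+1$ be the number of distinct values among the offers and the cap.

First, and as our main result, we give a fully polynomial approximation scheme for the aggregator's revenue on radial networks with integer data (Theorem 4). Its output satisfies every constraint exactly, and its running time is near-linear in $n$.

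Second, we solve the problem exactly on feeder lines (Theorem 3), and we improve the running times of [1] for that paper's own notion of accuracy (Theorem 5).

| Network | Result | Violation | Loss in profit | Time |
|---|---|---|---|---|
| Radial | [1] | $\epsilon$ | $\epsilon$ | $cn\epsilon^{-9}$ |
| Radial | Theorem 5 | $\epsilon$ | none | $cn\epsilon^{-3}$ |
| Radial | **Theorem 4** | **none** | $\epsilon\times$ optimal revenue | $\tilde O(n\epsilon^{-3}\min\{K,\epsilon^{-1}\})$ |
| Feeder | [1] | $\epsilon$ | $\epsilon$ | $cn\epsilon^{-6}$ |
| Feeder | Theorem 5 | $\epsilon$ | none | $cn\epsilon^{-1}\log^2 n$ |
| Feeder | **Theorem 3** | **none** | **none** | $O(nK\log^2 n)$ |

Third, we show that the form of the main guarantee is forced (Theorem 6). Deciding whether any curtailment is profitable is NP-hard on a star. On networks with a single cycle, revenue has no fully polynomial scheme with exact feasibility unless P = NP.

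### B. Related Work

Three lines of work are relevant.

*Strategic behavior under nodal pricing.* The model and the problem are due to [1], which is the closest earlier work. That paper also introduced dynamic programming over the tree for this problem, gave the reduction to binary trees that we use, and treated the single-bus aggregator exactly. We know of no later improvement of its main theorem. Related bilevel problems have been approached by convex relaxation [2] and by enumerating patterns of binding constraints [3]. Equilibria among several producers in a network are studied in [4], [5].

*Approximation on tree-like networks.* Bienstock and Muñoz [6] approximate polynomial programs on networks of bounded treewidth. Dvijotham et al. [7] approximate optimal power flow on trees with $O(n\epsilon^{-5})$ calls to a bound-propagation routine. Like [1], both discretize the physical variables and return approximately feasible points. Our main algorithm keeps flows exact and rounds revenues.

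*Knapsack and flow techniques.* Rounding the objective is the classical method for knapsack [8]; see [9] for a divide-and-conquer version and [10] for nested capacities. The monotonicity behind Lemma 2 is of the kind studied by Granot and Veinott [11]. We also use heavy paths [12], the two-hop decomposition of intervals [13], and the fact that a network with few terminals has a small description [14]. What we add is a one-sided relaxation of the bilevel problem that can be repaired without loss (Lemma 2), and a pruning rule that handles upper and lower line limits together (Lemma 9).

## II. System Model

We follow [1], with lighter notation. The network is a tree on the buses $[n]$, rooted at bus $1$. Bus $i$ has parent $\pi(i)$ and children $C(i)$. The flow from $i$ to its parent is $f_i\in[\underline f_i,\overline f_i]$, and $\underline f_1=\overline f_1=0$.

Generation minus load at bus $i$ is $b_i$. The aggregator owns $a_i\ge0$ units of that generation and curtails $\alpha_i\in[0,\tau_i]$, where $\tau_i\le a_i$. The operator can adjust generation by $x_i\in[\ell_i,u_i]$ at the offer price $c_i$.

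### A. Market Clearing and Prices

Given $\alpha$, the operator minimizes $\sum_i c_ix_i$ subject to the limits on $x$ and $f$ and to

$$f_i=\sum_{k\in C(i)}f_k+b_i-\alpha_i+x_i,\qquad i\in[n].\tag{1}$$

By linear programming duality, a feasible $(x,f)$ is optimal, with LMPs $\lambda$, exactly when

$$\lambda_i>c_i\Rightarrow x_i=u_i,\qquad \lambda_i<c_i\Rightarrow x_i=\ell_i,\tag{2}$$

$$\lambda_{\pi(i)}>\lambda_i\Rightarrow f_i=\overline f_i,\qquad \lambda_{\pi(i)}<\lambda_i\Rightarrow f_i=\underline f_i.\tag{3}$$

As in the proof of the main theorem of [1], prices are confined to a given interval. We take it to be $[0,\bar\lambda]$ and assume that it contains every offer. Remark 1 treats negative offers. We also assume that the operator's problem is feasible at $\alpha=0$. It need not be feasible for other $\alpha$.

## III. The Aggregator's Problem

### A. Revenue and Curtailment Profit

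**Definition 1.** An **outcome** is a tuple $(\alpha,x,f,\lambda)$ that respects all limits and satisfies (1)–(3). Its **revenue** is $R=\sum_i\lambda_i(a_i-\alpha_i)$. Its **curtailment profit** is $\gamma=R-R_0$, where the constant $R_0$ is the revenue without curtailment.

The outcomes form a nonempty compact set. Let $R^*$ be the maximum revenue and let $\gamma^*=R^*-R_0$. This maximization is the aggregator's program in [1]. It ranges over all solutions of the optimality conditions, so the aggregator receives the best price vector when several clear the market.

In our notation, the notion of accuracy in [1] is the following.

**Definition 2.** A tuple satisfying (1) is **$\epsilon$-accurate** if $R\ge R^*-\epsilon$, every limit is violated by at most $\epsilon$, and the complementarity products

$$(\lambda_i-c_i)^+(u_i-x_i),\qquad (c_i-\lambda_i)^+(x_i-\ell_i),$$
$$(\lambda_{\pi(i)}-\lambda_i)^+(\overline f_i-f_i),\qquad(\lambda_i-\lambda_{\pi(i)})^+(f_i-\underline f_i)$$

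are at most $\epsilon$ in absolute value.

The positive parts here are the multipliers of [1], so dual feasibility and stationarity hold exactly.

### B. Certificates for Prices

Only finitely many prices matter. Put $\Lambda_0=\{c_1,\dots,c_n,\bar\lambda\}$, so that $K=|\Lambda_0|$. The two lemmas of this subsection are proved in Appendix A.

**Lemma 1.** *If $(\alpha,x,f)$ is part of an outcome, then there is a componentwise largest $\lambda$ completing it to an outcome. This $\lambda$ lies in $\Lambda_0^n$ and can be computed in time $O(n)$. If the data are integers, some optimal outcome is integral and has prices in $\Lambda_0$.*

The main obstacle to exact feasibility is the equality (1). If one subtree's solution is replaced by an approximation with a different flow, the balance fails elsewhere. We therefore relax (1) in one direction. Let $\sigma_i(\lambda)=u_i$ if $\lambda>c_i$, and $\sigma_i(\lambda)=\ell_i$ otherwise. This is the least dispatch that (2) allows at price $\lambda$.

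**Definition 3.** A **certificate** is a triple $(\alpha,f,\lambda)$ that respects its limits, satisfies (3), and satisfies

$$f_i\ \ge\ \sum_{k\in C(i)}f_k+b_i-\alpha_i+\sigma_i(\lambda_i),\qquad i\in[n].\tag{4}$$

Its revenue is $\sum_i\lambda_i(a_i-\alpha_i)$.

Every outcome gives a certificate with the same revenue. A certificate may leave buses short of power, but on a tree a shortage can only push prices up.

**Lemma 2.** *Given only the vector $\alpha$ of a certificate $(\alpha,f,\lambda)$, one can compute in time $O(n\log^2n)$ an outcome whose curtailments are at most $\alpha$ and whose prices are at least $\lambda$. In particular, its revenue is at least that of the certificate.*

## IV. Computing the Best Curtailment

We begin with feeder lines and then turn to general radial networks. Running times count arithmetic operations.

### A. An Exact Algorithm for Feeder Lines

Consider a path $v_1,\dots,v_m$, where $v_1$ is a leaf and $v_{t+1}=\pi(v_t)$. The *gate* at position $t$ is the interval $[L_t,H_t]=[\underline f_{v_t},\overline f_{v_t}]$, and the gate at position $0$ is $\{0\}$. A *corner* is a pair $(t,L_t)$ or $(t,H_t)$.

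By (3), the price can change along the path only at a corner. A solution therefore splits into *runs* of constant price that begin and end at corners. Let $F^\mu_{ij}(w,z)$ be the best revenue of the buses $v_{i+1},\dots,v_j$ at the common price $\mu$, with entering flow $w$ and leaving flow $z$. It is $-\infty$ if no such run exists. For corners $(j,z)$, define

$$\begin{aligned}V(0,0,\lambda)&=0,\\ E(j,z,\mu)&=\max\{V(i,w,\mu)+F^\mu_{ij}(w,z):\ (i,w)\text{ a corner},\ i<j\},\\ V(j,z,\lambda)&=\max\{E(j,z,\mu):\ \mu=\lambda,\ \text{or }(\mu<\lambda,\ z=H_j),\ \text{or }(\mu>\lambda,\ z=L_j)\}.\end{aligned}\tag{5}$$

Thus $V(j,z,\lambda)$ is the best revenue below position $j$ when the flow there is $z$ and the next bus has price $\lambda$. Appendix B evaluates (5) without enumerating the pairs $i<j$, which gives the following result.

**Theorem 3.** *On an $n$-bus feeder line with real data, an optimal outcome can be computed in time $O(nK\log^2n)$.*

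### B. An Approximation Scheme for Radial Networks

Our main theorem is proved in Appendix C.

**Theorem 4.** *Consider an $n$-bus radial network as in Section II, whose data are integers of absolute value at most $U$, and let $0<\epsilon<1$. A deterministic algorithm computes an outcome with*

$$R\ge(1-\epsilon)R^*,\qquad\text{equivalently}\qquad\gamma\ge\gamma^*-\epsilon R^*,$$

*in time $\tilde O\big(n\epsilon^{-3}\min\{K,\epsilon^{-1}\}\big)$. Here $\tilde O$ hides a fixed polynomial in $\log(nU/\epsilon)$.*

Because the output is feasible, a regulator obtains the two-sided estimate

$$R-R_0\le\gamma^*\le \frac{R}{1-\epsilon}-R_0.$$

We now outline the algorithm. By Lemma 2 it is enough to find a good certificate. In (4), a smaller flow out of a subtree is always acceptable to its parent. Among partial certificates with nearly equal revenue and the same parent price, we therefore need to keep only the one with the least flow.

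Doing this at every bus would accumulate rounding error in proportion to the depth of the tree, and the running time would no longer be near-linear. Instead we split the tree into heavy paths and summarize each path by divide and conquer. A piece of a path has two boundary flows, so its summary is two-dimensional. The summary stays small because any flow profile can be shifted until it meets a line limit, and at that limit it separates into two independent parts.

**Algorithm 1.**

1. Make the tree binary and select a geometrically spaced set of prices $\Lambda\subseteq\Lambda_0$.
2. Process the heavy paths from the leaves to the root. For each path:
   - summarize its dyadic intervals, separately for each price;
   - evaluate (5) approximately from these summaries;
   - pass to the parent one short table of flows and revenues for each price.
3. Extract the best certificate at the root and convert it to an outcome by Lemma 2.

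### C. Faster $\epsilon$-Accurate Solutions

If violations are acceptable, the fact that prices change only across saturated lines gives a direct improvement of the bounds in [1]. The proof is in Appendix D.

**Theorem 5.** *For real data and $0<\epsilon\le1$, an $\epsilon$-accurate solution with $R\ge R^*$ can be computed in time $cn\epsilon^{-3}$ on a radial network, and in time $cn\epsilon^{-1}\log^2n$ on a feeder line. The constant $c$ depends only on $\bar\lambda$, on $\max_i(u_i-\ell_i)$, and on the largest total capacity of the lines meeting at a bus.*

**Remark 1.** Suppose that prices and offers lie in $[-\kappa,\bar\lambda]$, with $\kappa,\bar\lambda\ge0$. Theorems 3 and 5 hold with the same proofs, with $c$ also depending on $\kappa$. Theorem 4 holds for the objective $R+\kappa\sum_ia_i$, in time $\tilde O(nK\epsilon^{-3})$. To see this, take $\Lambda=\Lambda_0$ and add $\kappa a_i$ to the revenue of bus $i$, which makes it nonnegative. The repair in Lemma 2 still loses no revenue, because it restores generation only at buses priced at $\bar\lambda$.

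## V. The Limits of Approximation

### A. An Example of Spurious Profit

Take one bus with $b=0$, $a=100$, $\tau=1$, $c=1$, $x\in[-1,1+\epsilon]$ and $\bar\lambda=2$. In every outcome, $x=\alpha$ lies strictly between its limits. Hence $\lambda=1$ and $\gamma^*=0$.

Now consider $\alpha=x=1$ and $\lambda=2$. The only nonzero complementarity product equals $\epsilon$, so this point is $\epsilon$-accurate. It reports a profit of $2\cdot99-100=98$, whereas curtailing one unit actually loses $1$. An $\epsilon$-accurate solution, including the one from Theorem 5, may therefore overestimate $\gamma^*$ by an amount that does not shrink with $\epsilon$. Theorems 3 and 4 exclude this behavior.

### B. Hardness

The next theorem, proved in Appendix E, rules out two natural strengthenings of Theorem 4. On a network with cycles, outcomes are defined by the optimality conditions of DC market clearing, as in [1].

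**Theorem 6.**

*(a) On stars with three distinct offers, it is NP-hard to distinguish $\gamma^*=0$ from $\gamma^*=1$. Hence it is NP-hard to compute $R^*$ exactly, or to approximate $\gamma^*$ within any factor.*

*(b) On networks whose only cycle is a triangle, no algorithm with running time polynomial in the input length and $1/\epsilon$ finds an outcome with $R\ge(1-\epsilon)R^*$, unless P = NP.*

## VI. Concluding Remarks

On radial networks, the aggregator's maximum revenue can be approximated in near-linear time by curtailments and prices that clear the market exactly. On feeder lines the optimum itself can be computed. The hardness results show that exact optimization already fails on stars, and that the fully polynomial guarantee fails with one cycle.

We do not know the best exponent of $1/\epsilon$ in Theorem 4. It would also be useful to extend Lemma 2 to models with losses and voltage limits, and to price-selection rules that do not favor the aggregator.

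## Appendix

We use two standard facts about flows with lower and upper arc bounds and with node supplies that sum to zero [15].

- *Hoffman's condition.* A feasible flow exists if and only if the supply of every node set is at most the sum of the upper bounds on leaving arcs minus the sum of the lower bounds on entering arcs.
- *Integrality.* With integer bounds and supplies, the polytope of feasible flows has integer vertices.

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For adjacent buses, draw an arc $i\to j$ if the flow from $i$ to $j$ is below its limit. Conditions (2) and (3) are equivalent to the following:

- $\lambda_i\le c_i$ whenever $x_i<u_i$;
- $\lambda_i\ge c_i$ whenever $x_i>\ell_i$;
- $\lambda_j\le\lambda_i$ for every arc $i\to j$.

Let $\hat\lambda_j$ be the minimum of $\bar\lambda$ and all $c_i$ such that $x_i<u_i$ and $j$ is reachable from $i$, allowing $i=j$. Then $\hat\lambda$ satisfies the upper bounds and the arc inequalities, and it dominates every solution. Since a solution exists, $\hat\lambda$ also satisfies the lower bounds. One upward and one downward pass compute it.

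Because $a_i-\alpha_i\ge0$, raising prices does not lower revenue. So some optimal outcome has prices in $\Lambda_0$. With those prices fixed, the remaining problem in $(\alpha,x,f)$ is a network flow problem with a linear objective, and integrality applies. ∎

*Proof of Lemma 2.* Consider an auxiliary market in which the operator may also restore $z_i\in[0,\alpha_i]$ units of curtailed generation, at cost $\bar\lambda$ per unit. It is feasible, since $z=\alpha$ gives the uncurtailed market. Let $(x',z,f')$ be an optimal solution, with prices $\lambda'$, and put $\alpha'=\alpha-z$.

These satisfy (2) and (3), and $z_i>0$ implies $\lambda_i'\ge\bar\lambda$. Truncate $\lambda'$ to $[0,\bar\lambda]$. Truncation is monotone and fixes every $c_i$, so (2) and (3) still hold.

Let $S=\{i:\lambda_i>\lambda'_i\}$ and take $i\in S$. Then $\lambda_i'<\bar\lambda$, so $\alpha'_i=\alpha_i$. Also $x'_i\le\sigma_i(\lambda_i)$. This is immediate if $\lambda_i>c_i$, and otherwise $\lambda'_i<c_i$ forces $x'_i=\ell_i$. By (1) and (4), the net outflow from each bus of $S$ is therefore at least as large under $f$ as under $f'$.

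Next take a line joining $i\in S$ to $j\notin S$. Since $\lambda_i-\lambda_j>\lambda'_i-\lambda'_j$, either $\lambda_i>\lambda_j$ or $\lambda_i'<\lambda'_j$. In the first case, $f$ sends the least possible flow from $i$ to $j$. In the second case, $f'$ sends the greatest possible flow. So on every line leaving $S$, the outflow under $f$ is at most the outflow under $f'$.

The net outflows of the buses of $S$ sum to the outflow on the lines leaving $S$. Hence all the inequalities in the last two paragraphs are equalities. It follows that $x'_i=\sigma_i(\lambda_i)$ on $S$, and that $f=f'$ on the lines leaving $S$. Inside $S$, the difference $f-f'$ is a circulation on a forest, so it vanishes as well.

We claim that $\mu=\max(\lambda,\lambda')$ completes $(\alpha',x',f')$ to an outcome. Condition (2) holds on $S$ because $x_i'=\sigma_i(\lambda_i)$, and it holds off $S$ because $\mu=\lambda'$ there. Condition (3) is inherited from the certificate on lines inside $S$, and from the auxiliary market on lines outside $S$.

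It remains to check a line from $i\in S$ to $j\notin S$, on which $f=f'$. If $\mu_i>\mu_j$, then $\lambda_i>\lambda_j$. If $\mu_i<\mu_j$, then $\lambda'_i<\lambda'_j$. In both cases the flow is at the required limit. This proves the claim, and Lemma 1 then computes prices that are at least $\mu\ge\lambda$.

The auxiliary market is solved by the usual merit-order recursion. The least cost of a subtree is a convex piecewise linear function of its outflow. Store the left endpoint of its domain and its segments, sorted by slope. At a bus, merge the lists of the children, insert the two segments for $x_i$ and $z_i$, and trim the domain to the line limits. Capacity trimmed from the cheap end is dispatched, and capacity trimmed from the expensive end is not. At the root the domain is $\{0\}$, so all capacity has been decided. Inserting the lists of smaller subtrees into that of the largest, using balanced search trees, takes $O(n\log^2n)$ time in total. ∎

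### B. Proof of Theorem 3

Root the feeder at one end and apply (5) with $m=n$ and prices in $\Lambda_0$. By Lemma 1 and the decomposition into runs, $R^*=\max_\lambda V(n,0,\lambda)$. The last line of (5) costs $O(K)$ per position, using prefix and suffix maxima. It remains to compute $E$.

*Runs have descriptions of constant size.* Fix a price $\mu$. Let $Q_{ij}$ be the set of triples $(w,z,A)$ for which the run $v_{i+1},\dots,v_j$ can have entering flow $w$, leaving flow $z$ and total curtailment $A$. Its revenue is then $\mu(\sum_{i<t\le j} a_{v_t}-A)$.

Condition (2) confines each $x_{v_t}$ to a fixed interval. Add one node that supplies all dispatch and one that absorbs all curtailment. Membership in $Q_{ij}$ becomes a flow feasibility problem, in which the variable parts of the supplies are

$$w,\qquad -z,\qquad -A,\qquad z-w+A.$$

By Hoffman's condition, $Q_{ij}$ is described by upper bounds on the 14 nonzero subset sums of these four forms. The gate constraints on $w$ and $z$ are also of this type.

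The description of $Q_{ij}$ is thus obtained from those of $Q_{it}$ and $Q_{tj}$ by linear programs of constant size. We compute the descriptions of all dyadic intervals in time $O(n)$. Any other interval then takes time $O(\log n)$.

With $w$ fixed, the sides of the resulting polygon have $z$, $A$ or $z+A$ constant. The best revenue as a function of $z$ therefore consists of $O(1)$ closed segments of slope $0$ or $\mu$. Similarly, with $z$ fixed, the best revenue as a function of $w$ consists of $O(1)$ segments of slope $0$ or $-\mu$.

*Hubs.* Let $\mathrm{Up}(i)$ consist of the least multiple of $2^k$ greater than $i$, for each $k\ge0$. Let $\mathrm{Down}(j)$ consist of the greatest multiple of $2^k$ not exceeding $j$, for each $k\ge0$. Restrict both sets to $[1,m]$, so that they have size $O(\log m)$.

If $i<j$, the integer in $(i,j]$ divisible by the highest power of two is the only multiple of that power in $(i,j]$. It therefore lies in $\mathrm{Up}(i)\cap\mathrm{Down}(j)$.

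Process the positions in increasing order. Once $V(i,w,\mu)$ is known, store at each $t\in\mathrm{Up}(i)$ the segments of

$$y\mapsto V(i,w,\mu)+F^\mu_{it}(w,y).$$

Then $E(j,z,\mu)$ is the maximum of $\varphi(y)+F^\mu_{tj}(y,z)$ over hubs $t\in\mathrm{Down}(j)$, segments $\varphi$ stored at $t$ for price $\mu$, and flows $y$. For $t=j$ we take $y=z$ and $F=0$. All segments at $t$ have been stored before $t$ is first queried.

For a stored segment and a query segment, the maximum of the sum is attained at an endpoint of one of them. Stored endpoints are handled by a range-maximum tree for each of the two query slopes. Query endpoints are handled by the upper envelope of the stored segments of each of the two stored slopes. Each such envelope has linear size, because its segments are parallel.

These structures cost $O(\log n)$ per segment and per query, and there are $O(n\log n)$ segments and queries for each price. Backtracking through the maxima and the constant-size linear programs recovers an optimal outcome. ∎

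### C. Proof of Theorem 4

#### 1) Preparation

As in [1], make the tree binary by adding $O(n)$ dummy buses. They have $a=\tau=b=\ell=u=0$ and copy an existing offer. The new lines have limits $\pm(nU+1)$. No outcome saturates these lines, so the problem is unchanged.

Scan $\Lambda_0$ in increasing order. Keep the first value, and keep each value that exceeds $1+\epsilon/2$ times the last value kept. The resulting set $\Lambda$ has size $O(\min\{K,\epsilon^{-1}\log(2U)\})$.

Take an integral optimal outcome from Lemma 1 and round its prices down to $\Lambda$. Rounding is monotone, so (3) is preserved. Each $\sigma_i$ is nondecreasing, so (4) holds. We obtain an integral certificate with prices in $\Lambda$ and revenue at least $(1-\epsilon/2)R^*$.

By Lemma 2, it suffices to approximate the best such certificate within a factor $1-\epsilon/2$. From now on, all flows and curtailments are integers.

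Let $\delta>0$ be a parameter chosen below, and put $\theta=1/(1+\delta)$. Partition the integers from $0$ to $\bar\lambda\sum_i a_i$ into *levels*. These are $\{0\}$ and the intervals $[r_k,r_{k+1})$, where $r_0=1$ and $r_{k+1}=\lfloor(1+\delta)r_k\rfloor+1$. There are $M=O(\delta^{-1}\log(2nU))$ levels. Any two revenues $r,r'$ in the same level satisfy $r'\ge\theta r$.

#### 2) Walks

We first treat a path at one fixed price. There are gates $[L_t,H_t]$ for $0\le t\le m$. Each step $t\ge1$ has a *menu* of at most $M$ integer options $(s,r)$ with $r\ge0$.

A *walk* on $[i,j]$ consists of integer heights $y_t\in[L_t,H_t]$ for $i\le t\le j$, and options $(s_t,r_t)$ for $i<t\le j$, such that

$$y_t\ge y_{t-1}+s_t.$$

Its *start* is $y_i$, its *end* is $y_j$, and its *revenue* is $\sum_t r_t$. In our application, revenues always lie in the range covered by the levels.

If a walk has at least one step, we may lower its start or raise its end within the gate. Two walks on consecutive intervals can therefore be *joined* whenever the first ends no higher than the second starts.

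A walk $W'$ *$q$-dominates* a walk $W$ on the same interval if it starts no lower, ends no higher, and has at least $\theta^q$ times the revenue.

A walk is *marked* if one corner through which it passes is recorded, together with its revenues before and after that corner. A *band* is a set of walks obtained by adding $0,1,\dots,h$ to all heights of one walk, in which the lowest and highest members are marked. We allow $h=0$. All members of a band have the same revenue and the same *rise*, meaning end minus start. A band is stored as its range of starts, its rise, its revenue and its two marks.

A *$q$-cover* of $[i,j]$ is a family of bands such that every walk on $[i,j]$ is $q$-dominated by a member of one of them.

**Lemma 7 (Envelopes).** *Given $N$ bands on one interval, let $e(y)$ be the lowest end of a member that starts at $y$ or higher, and let $e(y)=\infty$ if there is none. Then $e$ is nondecreasing. In time $\tilde O(N)$, its finite domain can be partitioned into $O(N)$ intervals, on each of which one band attains $e$ and $e$ has constant slope $0$ or $1$. The symmetric statement holds for the highest start of a member that ends at $y$ or lower.*

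*Proof.* A band with starts $[A^-,A^+]$ and rise $\rho$ contributes $\max(y,A^-)+\rho$ for $y\le A^+$, and $\infty$ otherwise. Between consecutive endpoints of the ranges, every finite contribution is constant or has slope one. A sweep with two heaps finds the best contribution of each kind, and these two cross at most once. For the symmetric statement, reverse the positions and negate the heights. ∎

**Lemma 8 (Merging).** *Let $i<t<j$. From $q$-covers of $[i,t]$ and $[t,j]$ with $N$ bands in total, one can compute a $(q+1)$-cover of $[i,j]$ with $O(NM)$ bands, in time $\tilde O(NM)$.*

*Proof.* Let $P$ be a left band whose ends form the interval $I$. Let $Q$ be a right band whose starts form the interval $J$. Define their product as follows.

- If $I\cap J\ne\emptyset$, the product consists of the concatenations that meet at a height in $I\cap J$. Each endpoint of $I\cap J$ is an endpoint of $I$ or of $J$, so the extreme members inherit marks.
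- If $I$ lies below $J$, the product is one walk. It joins the highest member of $P$, with its end raised, to the lowest member of $Q$, whose mark it keeps.
- If $I$ lies above $J$, the product is empty.

Suppose a member of $P$ ends at $z_1$ and a member of $Q$ starts at $z_2\ge z_1$. Then their join is $0$-dominated by a member of the product. This is clear in the second case, and the third case cannot occur. In the first case, the intervals $I$, $J$ and $[z_1,z_2]$ meet pairwise, so they have a common point. The concatenation at that height dominates the join.

Now fix a pair of levels $(k,k')$, containing $N_k>0$ left bands and $N'_{k'}>0$ right bands. Let $e$ and $e'$ be their envelopes. For each $y$ with $e'(e(y))<\infty$, take the product of the band attaining $e(y)$ and the band attaining $e'(e(y))$. Since $e$ is nondecreasing, only $O(N_k+N'_{k'})$ different pairs occur, and a simultaneous scan of the two envelopes lists them. Summing over pairs of levels gives the bounds on size and time.

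Finally, let $W$ be a walk on $[i,j]$ with start $y$. Its two parts are $q$-dominated by members $W_1$ and $W_2$, of some levels $k$ and $k'$. For those levels,

$$e(y)\le\operatorname{end}(W_1)\le\operatorname{start}(W_2),$$

and so $e'(e(y))\le\operatorname{end}(W_2)\le\operatorname{end}(W)$. The two selected bands have the same levels as $W_1$ and $W_2$. Their product therefore has a member that $(q+1)$-dominates $W$. ∎

Repeated merging would multiply the size by $M$ each time. The next lemma prevents this growth.

**Lemma 9 (Pruning).** *Given $N$ bands on an interval with $h\ge1$ steps, one can compute $O(hM^2)$ bands such that every member of an old band is $2$-dominated by a member of a new one. The time is $\tilde O(N+hM^2)$.*

*Proof.* Cut each of the at most $2N$ marked walks at its mark, into a prefix and a suffix. For every corner and every level, select a prefix with the highest start among those that have that mark and that revenue level. In the same way, select a suffix with the lowest end. Let $\Gamma$ be the set of starts of the selected prefixes, so that $|\Gamma|\le2(h+1)M$.

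We keep two kinds of bands.

1. At every corner, concatenate each selected prefix with each selected suffix. Keep the result as a one-member band marked at that corner, and call it a *splice*.
2. For every $g\in\Gamma$ and every level, consider the old bands of that level that have a member starting at $g+1$. Keep one with the least rise, if there are any.

This gives $O(hM^2)$ bands. Those of the second kind are found by one sweep per level. By construction:

$(\ast)$ *Every old marked walk is $1$-dominated by a splice, and the start of every splice lies in $\Gamma$.*

Let $W$ belong to an old band $B$, and let $W$ have start $y$, rise $\rho$ and revenue $r$. Apply $(\ast)$ to the lowest member of $B$. The resulting splice ends no higher than $W$ and has revenue at least $\theta r$. If it starts at $y$ or higher, we are done.

Otherwise, let $g$ be the largest element of $\Gamma$ below $y$. The lowest member of $B$ starts no higher than the splice, and hence no higher than $g$. So $B$ has a member starting at $g+1$. We therefore kept a band $B'$ that has a member starting at $g+1$, rise at most $\rho$, and revenue at least $\theta r$. If $B'$ has a member starting at $y$, that member $1$-dominates $W$.

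If it does not, the highest member of $B'$ starts in $[g+1,y-1]$, and so it ends below $y+\rho$. Apply $(\ast)$ to this member. We obtain a splice that ends below $y+\rho$ and has revenue at least $\theta^2r$. Its start lies in $\Gamma$ and exceeds $g$, so it is at least $y$. This splice $2$-dominates $W$. ∎

**Lemma 10 (Queries).** *There is $q_0=O(\log(2m))$ such that, after preprocessing in time $\tilde O(mM^3)$, the following query takes time $\tilde O(M^2)$. Given $i\le j$ and a start $y$, return at most $M$ walks on $[i,j]$ with start $y$, such that every walk on $[i,j]$ with start $y$ is $q_0$-dominated by one of them. The same holds with a prescribed end in place of a prescribed start.*

*Proof.* Consider one step $t$ and one option $(s,r)$. Let

$$J=[L_{t-1},H_{t-1}]\cap[L_t-s,H_t-s].$$

If $J\neq\emptyset$, the walks $(y,y+s)$ with $y\in J$ form a band, since the extreme ones pass through corners. For any walk $(y,y')$ that uses the option, the interval $[y,y'-s]$ meets both intervals defining $J$, and hence meets $J$. So this band contains a walk that $0$-dominates it.

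If $J=\emptyset$ and some walk uses the option, then $H_{t-1}+s<L_t$, and the single walk $(H_{t-1},L_t)$ dominates all such walks. Each step thus has a $0$-cover with at most $M$ bands.

Apply Lemmas 8 and 9 alternately. A dyadic interval with $2^d$ steps receives a $3d$-cover with $O(2^dM^2)$ bands, at a cost of $\tilde O(2^dM^3)$. Store both envelopes of every level of every cover.

To answer a query, split $[i,j]$ into $O(\log(2m))$ dyadic intervals, and begin with the walk that has no steps and height $y$. On each interval, extend every current walk once for each level. For the extension, use the member of that level with the lowest end among those starting at or above the current end, and lower its start. Then keep, for each level of total revenue, one walk with the lowest end.

On each interval, the cover and the choice within a level lose a factor of at most $\theta^{3d+1}$ on that interval's own revenue. Each thinning loses one more factor $\theta$ on the total. This gives $q_0=O(\log(2m))$. Queries with a prescribed end are symmetric. ∎

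#### 3) Assembling the tree

A *partial certificate for $(v,\lambda)$* assigns curtailments, flows and prices in $\Lambda$ to the subtree of $v$, including the flow $f_v$. It must satisfy all certificate conditions there, with $\lambda$ as the price of the parent of $v$. At the root the parent price has no effect, because both flow limits are zero.

A *$q$-table* for $(v,\lambda)$ is a list of at most $M$ partial certificates for $(v,\lambda)$ with the following property. For every partial certificate with flow $f_v$ and revenue $r$, the list contains one with flow at most $f_v$ and revenue at least $\theta^qr$.

Link each non-leaf bus to a child with a largest subtree, and call its other child, if any, *light*. The links form paths, and a route from the root to a leaf meets at most $1+\log_2n$ of them. Consider one such path $v_1,\dots,v_m$, with gates as in Section IV-A. Suppose that all its light children have $q$-tables for all prices. We construct $(q+q_0+3)$-tables for $v_m$.

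*Menus.* At price $\mu$, the bus $v=v_t$ has the options

$$(s,r)=\big(b_v-\alpha+\sigma_v(\mu)+f',\ \ \mu(a_v-\alpha)+r'\big).\tag{6}$$

Here $0\le\alpha\le\tau_v$, and $(f',r')$ are the flow and revenue of a partial certificate for the light child at parent price $\mu$. If there is no light child, then $(f',r')=(0,0)$. With these options, the walk inequality is exactly (4).

We reduce the options in three steps. Restrict $(f',r')$ to the child's table. For each level of $\mu(a_v-\alpha)$, keep only the largest $\alpha$, which is found by direct arithmetic. Among the remaining options, of which there are at most $M^2$, keep the least $s$ in each level of $r$.

The resulting menu has at most $M$ options. Every option (6) can be replaced by one in the menu with no larger $s$ and at least $\theta^{q+2}$ times the revenue. Apply the preprocessing of Lemma 10 to these menus for every $\mu\in\Lambda$.

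*Price changes.* We keep the first and last lines of (5), and replace the middle line by

$$E(j,z,\mu)=\max\{V(i,w,\mu)+\operatorname{rev}(W_1)+\operatorname{rev}(W_2)\}.\tag{7}$$

The maximum is over corners $(i,w)$, hubs $t\in\mathrm{Up}(i)\cap\mathrm{Down}(j)$ as defined in Appendix B, and walks at price $\mu$ such that:

- $W_1$ is returned by the query on $[i,t]$ with start $w$;
- $W_2$ is returned by the query on $[t,j]$ with end $z$;
- $\operatorname{end}(W_1)\le\operatorname{start}(W_2)$.

To evaluate (7), store the values $V(i,w,\mu)+\operatorname{rev}(W_1)$ at $t$, in a search tree keyed by $\operatorname{end}(W_1)$. Each $W_2$ then needs one prefix-maximum query. The cost is $\tilde O(mM^2)$ per price.

Every finite $V(j,z,\lambda)$ is the revenue of a partial certificate for $(v_j,\lambda)$ with flow $z$. Indeed, the two walks can be joined, every menu option has the form (6), and the last line of (5) enforces (3).

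Conversely, we claim that every such partial certificate, with revenue $r$, satisfies

$$V(j,z,\lambda)\ge\theta^{q+2+q_0}\,r.\tag{8}$$

We use induction on $j$. Let the last maximal run of constant price on the path be $v_{i+1},\dots,v_j$, with price $\mu$. By (3), it begins at a corner $(i,w)$. If $i>0$, the part below the run is a partial certificate for $(v_i,\mu)$ with flow $w$, and (8) applies to it.

In the run, replace each option by one from the menu, leaving the heights unchanged. Split the resulting walk at a hub $t\in\mathrm{Up}(i)\cap\mathrm{Down}(j)$. By Lemma 10, the two parts are $q_0$-dominated by returned walks $W_1$ and $W_2$, and these satisfy $\operatorname{end}(W_1)\le y_t\le\operatorname{start}(W_2)$. Together they earn at least $\theta^{q+2+q_0}$ times the revenue of the run and its light subtrees. Adding the bounds for the two parts proves (8). The sums in (7) are not rounded, so the loss does not grow with the number of runs.

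*The table for $v_m$.* Fix $\lambda$. For every corner $(i,w)$ with $0\le i\le m$ and finite $V(i,w,\lambda)$, extend the corresponding partial certificate by each walk returned on $[i,m]$ with start $w$ at price $\lambda$. Keep the least final flow in each revenue level.

Take any partial certificate for $(v_m,\lambda)$. If $v_m$ has price $\lambda$, its last run begins at a corner with $i<m$. Otherwise $f_{v_m}$ is at a limit, and we take $i=m$. In both cases, (8) and Lemma 10 give a candidate with no larger flow and at least $\theta^{q+2+q_0}$ times the revenue. The final thinning costs one more factor $\theta$, as required.

#### 4) Accuracy and running time

By induction over the paths, the root receives a $q^*$-table with $q^*=O(\log^2(2n))$. The bound $q^*$ does not depend on $\delta$. Choose $\delta=\epsilon/(2q^*)$. Then $\theta^{q^*}\ge1-\epsilon/2$ and $M=\tilde O(\epsilon^{-1})$. The paths have total length $O(n)$, so the running time is $\tilde O(n|\Lambda|M^3)$, as claimed.

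To recover $\alpha$, store with each object pointers to the objects from which it was built. A request for a range of steps of a band splits into disjoint subranges at each product or splice, and this recursion has depth $O(\log(2n))$. Recovery therefore takes time $\tilde O(n)$. Lemma 2 now gives an outcome with revenue at least $(1-\epsilon/2)^2R^*\ge(1-\epsilon)R^*$. ∎

### D. Proof of Theorem 5

Put

$$\eta=\frac{\epsilon}{1+\bar\lambda+\max_i(u_i-\ell_i)},\qquad\psi(\lambda)=\min\{\bar\lambda,\eta\lceil\lambda/\eta\rceil\},\qquad\hat c_i=\psi(c_i).$$

Since $\psi$ is monotone, applying it to the prices of an optimal outcome gives an outcome for the offers $\hat c$, with revenue at least $R^*$.

Let $\Phi$ be the largest sum of $\max\{|\underline f|,|\overline f|\}$ over the lines at one bus, and order the children of each bus. A *grid solution* has prices in the range of $\psi$, curtailments in $[0,\tau_i]$, and flows in $\eta\mathbb Z$ with $f_1=0$, subject to the following conditions:

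- the line limits, and the equalities required by (3), hold to within $\eta$;
- each $x_i$, defined by (1), is within $\eta$ of a point of $[\ell_i,u_i]$ that satisfies (2) for $\hat c_i$;
- each partial sum of the flows from the children of a bus has absolute value at most $\Phi+\eta$.

The line flows, the partial sums and the net injections of an outcome are the arc values of one circulation. By integrality, they can be rounded simultaneously to adjacent multiples of $\eta$ while preserving conservation. Hence some grid solution has revenue at least $R^*$.

We find the best grid solution by dynamic programming. For each bus, tabulate the best revenue of its subtree by price and outflow. A child's price can differ from its parent's only when its flow is within $\eta$ of the appropriate limit. Prefix and suffix maxima over prices therefore convert the child's table into one indexed by the parent's price.

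For each parent price, combine the children one at a time by $(\max,+)$ convolution over the flow. One more convolution adds the bus itself, whose best $\alpha_i$ for a given net injection is found in constant time. The total time is $O\big(n(1+\bar\lambda/\eta)(1+\Phi/\eta)^2\big)$.

Every limit is violated by at most $\eta$, and the line products are at most $\bar\lambda\eta$ in absolute value. If $\lambda_i>\hat c_i$ or $\lambda_i<c_i$, then $x_i$ is within $\eta$ of the appropriate limit, and the same bound holds for the generator products. Otherwise $0\le\lambda_i-c_i\le\eta$, and they are at most $\eta(u_i-\ell_i+\eta)$. All these bounds are at most $\epsilon$.

On a feeder line, apply Theorem 3 to the offers $\hat c$, for which $K\le2+\bar\lambda/\eta$. The result has revenue at least $R^*$, and the same estimates show that it is $\epsilon$-accurate. ∎

### E. Proof of Theorem 6

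Start from an instance of PARTITION [16], which consists of positive integers with sum $2g$, and add the items $5g$ and $2g$. Call the resulting items $w_1,\dots,w_m$, and put $T=9g$ and $Z=6g$. A subset with sum $Z$ must consist of the item $5g$ and original items with sum $g$. So it is NP-hard to decide whether $w(S):=\sum_{i\in S}w_i=Z$ for some $S$. Both constructions use $\bar\lambda=5$.

*Part (a).* Build a star with $b=0$ and $\tau=a$ at every bus.

| Bus | $a$ | $c$ | $[\ell,u]$ | Line limits |
|---|---|---|---|---|
| Center $0$ | $1$ | $3$ | $[-1,Z]$ | |
| Reserve leaf | $0$ | $4$ | $[0,2T]$ | $\pm3T$ |
| Leaf $i$ | $2w_i$ | $5$ | $[0,2w_i]$ | $\pm w_i$ |

At $\alpha=0$ every price equals $3$, so $R_0=3(2T+1)$.

For general $\alpha$, leaf $i$ imports $\min(\alpha_i,w_i)$. Let $X=\alpha_0+\sum_i\min(\alpha_i,w_i)$, and let $S$ be the set of item leaves with $\alpha_i\ge w_i$. Then $X\ge w(S)$.

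By the construction in Lemma 1, the largest price at the center is $\mu=3$ if $X<Z$, and $\mu=4$ otherwise. The largest price at leaf $i$ is $5$ if $i\in S$, and $\mu$ otherwise. Hence

$$R\le\mu(2T+1-X)+(5-\mu)\,w(S),$$

with equality at the largest prices if every $\alpha_i\le w_i$.

If $\mu=3$, this gives $\gamma\le-3X+2w(S)\le0$. If $\mu=4$, then $2T=3Z$ and $X\ge\max\{Z,w(S)\}$ give

$$\gamma\le1+3Z-4X+w(S)\le1-|Z-w(S)|.$$

So $\gamma^*=0$ if no subset has sum $Z$. If $w(S)=Z$, curtailing $w_i$ at each leaf of $S$ and nothing elsewhere attains $\gamma^*=1$.

*Part (b).* Put $D=5T$. Take a triangle on buses $0,p,q$ with equal reactances, and attach $m$ leaves to bus $0$. The flow from leaf $i$ is limited to $[0,w_i]$.

| Bus | $b$ | $a$ | $\tau$ | $c$ | $[\ell,u]$ |
|---|---|---|---|---|---|
| $0$ | $-Z$ | $0$ | $0$ | $2$ | $[0,0]$ |
| $p$ | $0$ | $2D$ | $0$ | $2$ | $[-T,0]$ |
| $q$ | $0$ | $0$ | $0$ | $3$ | $[0,3T]$ |
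| Leaf $i$ | $w_i$ | $5D$ | $5D$ | $2$ | $[0,3D]$ |

Let $Y=\sum_if_i-Z$ be the injection into the triangle at bus $0$. Balance requires $Y+x_p+x_q=0$, and the flow from $p$ to $0$ is $(x_p-Y)/3$. Give this flow the upper limit $0$. Set all other limits in the triangle to $\pm10T$, which is never reached.

If $\nu\ge0$ is the multiplier of the one limit that can bind, stationarity gives

$$\lambda_0=\lambda_q+\nu/3,\qquad\lambda_p=\lambda_q-\nu/3.$$

The uncurtailed market is feasible, with $f_i=w_i$, $x_p=Z-T$ and all other $x$ equal to zero.

If $\lambda_i\le2$, leaf $i$ earns at most $10D$. If $\lambda_i>2$, then $x_i=3D$, and $f_i\le w_i$ forces $\alpha_i\ge3D$. In that case the leaf earns at most $2D\lambda_i\le10D$.

Suppose that $w(S)=Z$. Give all three triangle buses the price $3$, and set $x_p=x_q=\nu=0$. Choose the leaves as follows.

- For $i\in S$, set $\alpha_i=x_i=0$, $f_i=w_i$ and $\lambda_i=2$.
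- For $i\notin S$, set $x_i=3D$, $\alpha_i=3D+w_i$, $f_i=0$ and $\lambda_i=5$.

This is an outcome, and its revenue is at least $10mD-5T+6D=(10m+5)D$.

Suppose instead that no subset has sum $Z$, and consider any outcome. If $\lambda_p\le2$, then $R\le(10m+4)D$.

If $\lambda_p>2$, then $x_p=0$. The line limit gives $Y\ge0$, and balance gives $Y=-x_q\le0$. So $Y=x_q=0$, and hence $\lambda_q\le3$. It follows that $\lambda_p\le3$ and

$$2<\lambda_p\le\lambda_0=2\lambda_q-\lambda_p<4.$$

Since $\sum_if_i=Z$, some leaf has $0<f_i<w_i$. That leaf has price $\lambda_0$ and earns at most $8D$. Again $R\le10mD-2D+6D=(10m+4)D$.

An outcome with $R\ge(1-\epsilon)R^*$ for $\epsilon=1/(10m+6)$ therefore distinguishes the two cases. ∎
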